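# The central limit theorem for paired empirical measures in Kantorovich norm: a necessary and sufficient condition in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu_n$ and $\nu_n$ be the marginal empirical measures of $n$ independent copies of a pair $(X,Y)$ of $\mathbb R^D$-valued random variables with $\mathbb E|X-Y|^2<\infty$. We prove that $\mu_n-\nu_n$ satisfies the central limit theorem in Kantorovich norm if and only if the associated Gaussian process is bounded on the 1-Lipschitz functions. In particular, if $X$ and $Y$ have the same law, then $\sqrt n\,W_1(\mu_n,\nu_n)$ either converges in distribution or tends to infinity in probability. The main step is a Gaussian comparison inequality, valid for every sample size in every doubling metric space. We also obtain a compact law of the iterated logarithm, and a central limit theorem for $\beta$-mixing sequences under a summability condition.

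**Keywords.** Kantorovich distance, paired samples, central limit theorem, pregaussian random variables, doubling spaces, Steiner forests

**Mathematics Subject Classification (2020).** 60F05, 60B12, 60F15, 49Q22

## 1 Introduction

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a stationary sequence of copies of a pair $(X,Y)$ of random points of a complete metric space $(M,d)$. Let $Q$ be the law of $(X,Y)$, let $\mu$ and $\nu$ be its marginals, and set

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n=\frac1n\sum_{i=1}^n\delta_{Y_i},\qquad \Delta_i=\delta_{X_i}-\delta_{Y_i}.$$

Two assumptions are in force throughout. First, $M$ is *doubling*: for some $\lambda$, every ball is covered by $\lambda$ balls of half its radius. The main example is $\mathbb R^D$. Second,

$$\mathbb E\,d(X,Y)^2<\infty. \tag{1.1}$$

Let $\mathcal L$ be the class of 1-Lipschitz functions on $M$. For a finitely supported signed measure $z$ of total mass zero, put $\|z\|=\sup_{f\in\mathcal L}z(f)$. Let $\mathbb F$ be the completion of the space of these measures. It is a separable Banach space, and the unit ball of its dual is $\mathcal L$ modulo constants. By Kantorovich–Rubinstein duality,

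$$W_1(\mu_n,\nu_n)=\Big\|\frac1n\sum_{i=1}^n\Delta_i\Big\|,\qquad W_1(\mu,\nu)=\|\mathbb E\Delta_1\|.$$

We identify $\mu-\nu$ with $\mathbb E\Delta_1$. Let $G_Q$ be a centered Gaussian process, linear in $f$, and define $\gamma(Q)$, by

$$\mathbb E\,G_Q(f)^2=\int (f(x)-f(y))^2\,Q(dx,dy),\qquad \gamma(Q)=\sup_{\mathcal L_0\subset\mathcal L\text{ finite}}\mathbb E\max_{f\in\mathcal L_0}G_Q(f).$$

We use the same notation for measures of mass less than one.

For i.i.d. pairs on the real line, Berthet, Dedecker and Merlevède [4] proved a central limit theorem (CLT) and a compact law of the iterated logarithm (LIL) for $W_1(\mu_n,\nu_n)$ under the condition

$$\int_{\mathbb R}\sqrt{\operatorname{Var}(\mathbf 1_{X\le t}-\mathbf 1_{Y\le t})}\,dt<\infty, \tag{1.2}$$

which is equivalent to $\gamma(Q)<\infty$. For one sample see [2, 9], and for later results on mixing sequences see [7]. The proof in [4] rests on the fact that $\mathbb F=\mathbb L_1(dt)$ on the line. This space has cotype 2, so the mere existence of the Gaussian limit implies the CLT (Jain [15]).

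In general Banach spaces this implication is false, and the characterization of Giné and Zinn [8] contains a second condition, on the empirical process itself. For $M=\mathbb R^2$, the space $\mathbb F$ no longer embeds in $\mathbb L_1$ [18]. Beyond the line, limit laws centered at $W_1(\mu,\nu)$ have been obtained from summability or entropy conditions on the marginals; see [14, 20] and the survey [3]. Such conditions do not take account of the pairing, and they are not necessary.

We show that the implication nevertheless holds for the variables $\delta_X-\delta_Y$ in every doubling space. In $\mathbb R^D$, the CLT in $\mathbb F$ holds exactly when $\gamma(Q)<\infty$. No cotype property of $\mathbb F$ is used. Instead we exploit the fact that an electrical current of total intensity one has intensity at most one on every edge. This makes Lindeberg's method effective on any network of small total length. Suitable networks are built from a larger sample, with tools from combinatorial optimization, and the resulting recursion in the sample size gives the bound.

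Section 2 treats independent pairs. In Section 3 we use the uniformity of the bound in $n$ and $Q$ to treat $\beta$-mixing sequences.

## 2 Independent pairs

In this section the pairs $(X_i,Y_i)$ are i.i.d., and $(\varepsilon_i)$ is an independent Rademacher sequence. The letter $C$ denotes constants depending only on $\lambda$.

### 2.1 A Gaussian comparison inequality

**Theorem 2.1.** *Let $M$ be doubling. For every law $Q$ satisfying* (1.1) *and every $n\ge1$,*

$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_i\Delta_i\Big\|\le C\sqrt n\,\gamma(Q). \tag{2.1}$$

**Remark 2.1.** If $\mu=\nu$, then

$$\gamma(Q)\le\sup_{n\ge1}\sqrt n\,\mathbb E\,W_1(\mu_n,\nu_n)\le C\gamma(Q).$$

The upper bound follows by symmetrization, and the lower bound from the finite-dimensional CLT.

**Remark 2.2.** The problem does not reduce to the marginals. If $Q$ gives mass $p_k/2$ to each of $(x_k,y_k)$ and $(y_k,x_k)$, then $\gamma(Q)\le\sum_k\sqrt{p_k}\,d(x_k,y_k)$, wherever the $x_k$ lie. Nor can one treat each scale of $d(X,Y)$ separately and add the bounds. Already on the line, this can lose a factor $\sqrt k$ when $k$ scales are present.

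The proof needs some notation. Let $U\subset M$ be finite.

- An *edge* $e=\{u,v\}$ of $U$ has length $d(e)=d(u,v)$.
- A *capacity* is a nonnegative function $w$ on edges. Its cost is $\ell(w)=\sum_e w(e)d(e)$. Sets of edges are identified with their indicators.
- For $S\subset U$, $\partial S$ is the set of edges with exactly one end in $S$, and $w(\partial S)=\sum_{e\in\partial S}w(e)$.
- $\operatorname{mst}(A)$ is the least cost of a tree with vertex set $A$.
- A *flow* is an antisymmetric function $V$ on $U\times U$, with divergence $\operatorname{div}V(u)=\sum_vV(u,v)$. For $z$ of mass zero on $U$, $\|z\|=\min\{\ell(|V|):\operatorname{div}V=z\}$.
- For a set of edges $T$, $d_T$ is the shortest-path distance when the edges of $T$ are given length zero.
- For a set $\mathcal D$ of pairs, $\operatorname{sf}(\mathcal D)$ is the least cost of a set of edges connecting the two points of each pair.

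We use two results from network design.

**(A) Light spanners** (Gottlieb [12]; see [6] for $\mathbb R^D$). *For every finite $A\subset M$ there is a graph $H$ with vertex set $A$ whose path distance is at most $2d$, and such that $\ell(H)\le C\operatorname{mst}(A)$.*

**(B) Strict cost sharing** (Gupta, Kumar, Pál and Roughgarden [13]). *There is a universal constant $c_0$ with the following property. In any finite metric space, one can assign to each set $\mathcal D$ of pairs a set of edges $T(\mathcal D)$ connecting each pair of $\mathcal D$, so that*

$$\ell(T(\mathcal D))\le c_0\operatorname{sf}(\mathcal D),\qquad \sum_{e\in\mathcal D}d_{T(\mathcal D\setminus\{e\})}(e)\le c_0\operatorname{sf}(\mathcal D).$$

The first lemma is a form of Whitney's extension theorem; see Lee and Naor [17].

**Lemma 2.1.** *For every finite nonempty $A\subset M$ there are probability measures $K^A_x$ on $A$, $x\in M$, with*

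$$\|K^A_x-K^A_y\|\le Cd(x,y),\qquad \int d(x,a)\,K^A_x(da)\le 8\,d(x,A).$$

Thus the linear map $K^A$ sending $\delta_x$ to $K^A_x$ has norm at most $C$ on $\mathbb F$. We also write $K^Af(x)=\int f\,dK^A_x$.

**Proof.** Put $r(x)=d(x,A)$. For $j\in\mathbb Z$, let $N_j$ be a maximal $2^j$-separated subset of $A$. For $a\in N_j$, consider the 1-Lipschitz function

$$\theta_{j,a}(x)=\big(\min\{r(x)-2^{j-1},\,2^{j+2}-d(x,a)\}\big)_+.$$

At a point $x\notin A$, at most $C$ of these functions are positive, and those satisfy $d(x,a)<8r(x)$. Taking $2^j\le r(x)<2^{j+1}$ shows that their sum is at least $r(x)/4$. Let $K^A_x$ be proportional to $\sum_{j,a}\theta_{j,a}(x)\delta_a$ for $x\notin A$, and equal to $\delta_x$ for $x\in A$.

The second bound is clear, and it implies the first when $d(x,y)\ge r(x)/2$. Otherwise, $K_x^A$ and $K_y^A$ are supported within distance $13r(x)$ of $x$, and differ in total variation by at most $Cd(x,y)/r(x)$. ∎

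The next lemma proves (2.1) up to the cost of a spanning tree.

**Lemma 2.2.** *Let $A\subset M$ be finite. Let $\xi_i$ be i.i.d. random measures, each a difference of two probability measures on $A$. Let $G$ be a centered Gaussian vector with $\mathbb E\,G(f)^2=\mathbb E\,\xi_1(f)^2$ for all $f$. Then, for $0<\kappa\le1$,*

$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_i\xi_i\Big\|\le 8\kappa^{-3/2}\sqrt n\;\mathbb E\|G\|+C\kappa\operatorname{mst}(A).$$

**Proof.** Take $H$ from (A), and let $\psi(v)=\sqrt{\kappa^2+v^2}$. We have $\psi''=\kappa^2/\psi^3$, and $\psi(v)\le\psi(v+t)+1\le(2/\kappa)\psi(v+t)$ for $|t|\le1$. Hence

$$\psi(v+t)+\psi(v-t)-2\psi(v)\le8\kappa^{-3}\psi''(v)\,t^2\qquad(|t|\le1). \tag{2.2}$$

This kind of stability of the second derivative is familiar from the theory of self-concordant functions [1].

For $z$ of mass zero on $A$, set

$$\Phi(z)=\min\Big\{\sum_{e\in H}d(e)\psi(V_e):\ V\text{ a flow on }H,\ \operatorname{div}V=z\Big\}.$$

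Since $|v|\le\psi(v)$ and $|\psi'|\le1$,

$$\|z\|\le\Phi(z),\qquad\Phi(0)=\kappa\ell(H),\qquad|\Phi(z)-\Phi(z')|\le2\|z-z'\|. \tag{2.3}$$

The minimizer $V=V(z)$ is characterized by $\operatorname{div}V=z$ and the orthogonality of $(d(e)\psi'(V_e))_e$ to the divergence-free flows on $H$. By the implicit function theorem, it is smooth in $z$.

Let $\xi$ be a difference of two probability measures on $A$, and let $I$ be the derivative of $V$ at $z$ in the direction $\xi$. Differentiating the two conditions shows that $\operatorname{div}I=\xi$, and that for some function $h$ on $A$,

$$d(e)\psi''(V_e)\,I(u,v)=h(u)-h(v)\qquad(e=\{u,v\}\in H).$$

Moreover,

$$D^2\Phi(z)[\xi,\xi]=\sum_{e\in H}d(e)\psi''(V_e)I_e^2.$$

Every edge with $I_e\ne0$ lies in the boundary of a level set $S=\{h>t\}$. On all edges of $\partial S$ the flow $I$ is directed out of $S$, and the total outflow is $\xi(S)\le1$. Therefore $|I_e|\le1$ for all $e$. Using the flows $V\pm I$ and (2.2),$$\Phi(z+\xi)+\Phi(z-\xi)-2\Phi(z)\le8\kappa^{-3}D^2\Phi(z)[\xi,\xi]. \tag{2.4}$$

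The formula for $D^2\Phi$ also shows that it is bounded.

Take $G$ independent of the $\xi_i$ and $\varepsilon_i$, and let $s>0$. Gaussian integration by parts and (2.3) give, for every $z$,

$$\mathbb E\,D^2\Phi(z+sG)[\xi_1,\xi_1]=\frac1s\,\mathbb E\,D\Phi(z+sG)[G]\le\frac2s\,\mathbb E\|G\|. \tag{2.5}$$

Let $S_k=\sum_{i\le k}\varepsilon_i\xi_i$. By (2.4) and (2.5), $\mathbb E\Phi(S_k+sG)$ increases by at most $8\kappa^{-3}s^{-1}\mathbb E\|G\|$ at each step. By Jensen's inequality and (2.3),

$$\mathbb E\|S_n\|\le\mathbb E\Phi(S_n+sG)\le\kappa\ell(H)+\big(2s+8n\kappa^{-3}s^{-1}\big)\mathbb E\|G\|.$$

Choose $s=2\kappa^{-3/2}\sqrt n$. ∎

A single tree through all the relevant points may be far too expensive. The next lemma splits a set into pieces with cheap trees. A family of sets is *laminar* if any two members are nested or disjoint. The *children* of a member $S$ are the maximal members strictly contained in it. Its *core* $A_S$ is $S$ minus the union of its children.

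**Lemma 2.3.** *Let $w$ be a capacity on a finite set $U$. There is a laminar family $\mathcal S$ covering $U$, with nonempty cores, such that $w(\partial S)<1$ for all $S\in\mathcal S$ and*

$$\sum_{S\in\mathcal S}\operatorname{diam}S\le\sum_{S\in\mathcal S}\operatorname{mst}(A_S)\le2\ell(w).$$

**Proof.** We adapt the growth and pruning method of Goemans and Williamson [10]. Call a set $B$ *closed* if $w(\partial B)<1$, and *active* otherwise.

*Growth.* Start with the partition of $U$ into singletons, an empty set of edges $F$, and $y_B=0$ for all $B$. Increase $y_B$ at unit speed for all active blocks $B$ of the current partition. When an edge $e$ leaving an active block satisfies

$$\sum_{B:\,e\in\partial B}y_B=d(e), \tag{2.6}$$

add it to $F$ and merge the two blocks it joins. Ties are handled one edge at a time. Stop when all current blocks are closed. This happens because $U$ is closed.

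From now on, a *block* is any set that was a block at some stage. The blocks form a laminar family, $F$ is a forest, and each block is connected in $F$. The left side of (2.6) never exceeds $d(e)$, for any edge $e$. Hence

$$\sum_By_B\le\sum_By_B\,w(\partial B)\le\ell(w). \tag{2.7}$$

*Pruning.* Put the final blocks in $\mathcal S$. Given $S\in\mathcal S$, choose $u,v\in S$ with $d(u,v)=\operatorname{diam}S$. Consider the sets $A\subset S$ that contain $u$ and $v$, are connected in $F$, and are such that $S\setminus A$ is a union of closed blocks. The set $S$ is one of them; take a minimal one, $A$. Add to $\mathcal S$ the maximal closed blocks contained in $S\setminus A$, and repeat the construction in each. Then $A_S=A$ and $\operatorname{diam}S\le\operatorname{mst}(A)$.

*Cost.* Let $F_A$ be the tree induced by $F$ on $A$, and let $\deg B$ be the number of its edges in $\partial B$. By (2.6),

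$$\ell(F_A)=\sum_{B\subsetneq S}y_B\deg B.$$

At any time before $S$ is formed, the current blocks meeting $A$, joined by the edges of $F_A$, form a tree. A closed block containing neither $u$ nor $v$ cannot be a leaf of this tree, since it could then be removed from $A$. So at most two leaves are closed. The degrees in a tree with $k$ vertices add up to $2k-2$. It follows that the degrees of the active vertices add up to at most twice their number. Integrating over time,

$$\ell(F_A)\le2\sum_{B\subsetneq S,\ B\cap A_S\ne\emptyset}y_B.$$

A block $B$ occurs on the right for at most one $S$, because a block contained in a child of $S$ does not meet $A_S$. Summing over $S$ and using (2.7) completes the proof. ∎

The last lemma uses the sampling argument of [13].

**Lemma 2.4.** *Let $(X',Y')$ take values in $U\times U$, with $U$ finite, and let $\Delta'_i$ be independent copies of $\delta_{X'}-\delta_{Y'}$. For each $m\ge1$ there is a deterministic set of edges $T$ with*

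$$\ell(T)+m\,\mathbb E\,d_T(X',Y')\le4c_0\,\mathbb E\Big\|\sum_{i=1}^m\varepsilon_i\Delta'_i\Big\|.$$

**Proof.** Let $\mathcal D$ be the set of the $m$ sampled pairs, and condition on these pairs. Let $V$ be an optimal flow for $z=\sum_i\varepsilon_i\Delta_i'$, and let $w=\mathbb E_\varepsilon|V|$. If a set $S$ separates a sampled pair, then

$$w(\partial S)\ge\mathbb E_\varepsilon|z(S)|\ge1.$$

So no member of the family given by Lemma 2.3 separates a sampled pair, and each pair lies in a single core. Therefore

$$\operatorname{sf}(\mathcal D)\le2\ell(w)=2\,\mathbb E_\varepsilon\|z\|.$$

Let $T_i$ be the set of edges that (B) assigns to the sample with its $i$th pair omitted. If that pair also occurs elsewhere in the sample, its $d_{T_i}$-length is zero. Thus (B) gives

$$\ell(T_m)\le c_0\operatorname{sf}(\mathcal D),\qquad\sum_{i=1}^md_{T_i}(X_i',Y_i')\le c_0\operatorname{sf}(\mathcal D).$$

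Take expectations and use exchangeability. Since $T_m$ is independent of $(X'_m,Y'_m)$, one of its realizations has the required property. ∎

**Proof of Theorem 2.1.** Write $p(n)$ for the left side of (2.1), and suppose that $\gamma=\gamma(Q)<\infty$.

If $Q'\le Q$, then $G_Q$ is distributed as the sum of independent copies of $G_{Q'}$ and $G_{Q-Q'}$. Hence $\gamma(Q')\le\gamma(Q)$. We may therefore replace the pairs outside $M_0\times M_0$, where $M_0$ is a ball, by a fixed diagonal pair, and let $M_0$ increase to $M$ at the end by Fatou's lemma. So we assume that $X,Y\in M_0$.

We shall prove that, for all integers $n,L\ge1$,

$$p(n)\le C_0\Big(\frac{p(Ln)}L+L^{3/2}\sqrt n\,\gamma\Big), \tag{2.8}$$

where $C_0$ depends only on $\lambda$.

*Step 1: reduction to a finite set.* Let $U$ be a finite $\eta$-net of $M_0$, and put $\xi_i=K^U\Delta_i$. Then $\|\Delta_i-\xi_i\|\le16\eta$. Let $G$ be the centered Gaussian vector with the same second moments as $\xi_1$. Since $\xi_1(f)=\Delta_1(K^Uf)$, Lemma 2.1 gives $\mathbb E\|G\|\le C\gamma$.

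Given $(X_1,Y_1)$, draw $X'$ and $Y'$ with laws $K^U_{X_1}$ and $K^U_{Y_1}$, and put $\Delta'=\delta_{X'}-\delta_{Y'}$. Then

$$\xi_1=\mathbb E(\Delta'\mid X_1,Y_1),\qquad\mathbb E\|\Delta'-\Delta_1\|\le16\eta.$$

Let $m=Ln$, and take $T$ from Lemma 2.4. For each $(x,y)\in U\times U$, fix a simple path from $x$ to $y$ realizing $d_T(x,y)$. Let $\rho(e)$ be the probability that the path of $(X',Y')$ uses $e$ if $e\notin T$, and let $\rho(e)=0$ if $e\in T$. Thus $\ell(\rho)=\mathbb E\,d_T(X',Y')$.

Let $V$ be a measurably chosen optimal flow for $G$. For a number $\tau>0$ to be chosen below, define

$$w=\mathbf 1_T+m\rho+\tau^{-1}\mathbb E|V|.$$

Its cost $W=\ell(w)$ satisfies

$$W\le C\big(p(m)+m\eta+\gamma/\tau\big). \tag{2.9}$$

Let $\mathcal S$ be the family given by Lemma 2.3. For every $S\in\mathcal S$,

$$T\cap\partial S=\emptyset,\qquad\rho(\partial S)<1/m,\qquad\mathbb E|V|(\partial S)<\tau. \tag{2.10}$$

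*Step 2: a linear decomposition.* Choose a point $a_S$ in each core $A_S$, and define $\phi_S:U\to S$ by

$$\phi_S(u)=\begin{cases}u&\text{if }u\in A_S,\\ a_{S'}&\text{if $u$ belongs to a child $S'$ of $S$},\\ a_S&\text{if }u\notin S.\end{cases}$$

Add a formal root $*$ above $\mathcal S$. Its underlying set is $U$, its core is empty, and its children are the maximal members of $\mathcal S$. Define $\phi_*$ by the second line above. These maps act on measures by taking images. Telescoping along the sets containing a given point shows that, for $z$ of mass zero,

$$z=\phi_*z+\sum_{S\in\mathcal S}\phi_Sz. \tag{2.11}$$

Put $\Pi_S=K^{A_S}\phi_S$.

Let $e=\{u,v\}$ be an edge. We have $\phi_S(u)=\phi_S(v)$ unless $S$ separates $u$ from $v$, or is the smallest set containing both. In the first case, $d(\phi_Su,\phi_Sv)\le\operatorname{diam}S$. In the second, this distance is at most $d(e)$ plus the diameters of the children containing $u$ or $v$. Hence

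$$\sum_{S\in\mathcal S}d(\phi_Su,\phi_Sv)\le d(e)+2\sum_{S:\,e\in\partial S}\operatorname{diam}S.$$

Multiply by $|V_e|$, sum over $e$, and take expectations. By (2.10) and Lemmas 2.1 and 2.3,

$$\sum_{S\in\mathcal S}\mathbb E\|\Pi_SG\|\le C(\gamma+\tau W). \tag{2.12}$$

*Step 3: the remainder.* Say that $(x,y)$ *crosses* $S$ if its path uses an edge of $\partial S$, and put

$$\Lambda(x,y)=d_T(x,y)+\sum_{S\in\mathcal S\text{ crossed by }(x,y)}\operatorname{diam}S.$$

By (2.10), $(X',Y')$ crosses a given $S$ with probability less than $1/m$. Thus $\mathbb E\Lambda(X',Y')\le3W/m$. We claim that, for $z=\delta_x-\delta_y$,

$$\Big\|z-\sum_{S\in\mathcal S}\Pi_Sz\Big\|\le C\Lambda(x,y). \tag{2.13}$$

By (2.11), the measure on the left is $\phi_*z+\sum_S(\phi_Sz-K^{A_S}\phi_Sz)$. A crossed set $S$ contributes at most $C\operatorname{diam}S$. The only other term that can be nonzero is that of the smallest $S_0\in\mathcal S\cup\{*\}$ containing $x$ and $y$. We may suppose that $S_0$ is not crossed, so that it contains the whole path.

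Every child of $S_0$ visited by the path is crossed, and the edges leaving a child are not in $T$. Put $x'=\phi_{S_0}(x)$ and $y'=\phi_{S_0}(y)$. Follow the path from $x$ until it first reaches $A_{S_0}$, or to its end if it never does. In each child, jump directly to the last point of this portion of the path that lies in that child. Each child is then used at most once. There are two cases.

- If the path avoids $A_{S_0}$, we obtain $d(x',y')\le\Lambda(x,y)$. This is always the case when $S_0=*$.
- Otherwise we obtain $d(x',A_{S_0})\le\Lambda(x,y)$, and by symmetry $d(y',A_{S_0})\le\Lambda(x,y)$.

In either case, Lemma 2.1 bounds the term of $S_0$ by $C\Lambda(x,y)$. This proves (2.13). By the conditional Jensen inequality,

$$\mathbb E\Big\|\xi_1-\sum_{S\in\mathcal S}\Pi_S\xi_1\Big\|\le CW/m. \tag{2.14}$$

*Step 4: proof of* (2.8). Each $\Pi_S\xi_i$ is a difference of two probability measures on $A_S$, and has the same second moments as $\Pi_SG$. Apply Lemma 2.2 on each core, and use Lemma 2.3, (2.12) and (2.14). This gives

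$$p(n)\le16n\eta+C\Big(\frac nm+\kappa+\kappa^{-3/2}\sqrt n\,\tau\Big)W+C\kappa^{-3/2}\sqrt n\,\gamma.$$

Take $\kappa=1/L$ and $\tau=L^{-5/2}n^{-1/2}$. The three terms in the parentheses are then equal to $1/L$. Inserting (2.9) and letting $\eta\to0$ gives (2.8).

*Step 5: iteration.* Let $s=\log_2\lambda$. For $\eta\le1$, the ball $M_0$ has an $\eta$-net of cardinality $O(\eta^{-s})$. Round the sample to this net, and bound the norm of the rounded sum by a multiple of its total variation. The Cauchy–Schwarz inequality gives

$$p(N)\le2N\eta+O\big(\sqrt{N\eta^{-s}}\big).$$

Thus $p(N)=O(N^{1-a})$ with $a=1/(s+2)\le1/2$, the implicit constant depending on $M_0$.

Choose $L$, depending only on $\lambda$, such that $C_0L^{-a}\le1/2$. Iterating (2.8) $k$ times gives

$$p(n)\le(C_0/L)^kp(L^kn)+C_0L^{3/2}\sqrt n\,\gamma\sum_{j<k}(C_0L^{-1/2})^j.$$

The first term tends to zero as $k\to\infty$, and the sum is at most 2. This proves (2.1). ∎

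### 2.2 The central limit theorem

We say that $Q$ is *pregaussian* if there is a centered Gaussian random variable $B$ in $\mathbb F$ with $\operatorname{Var}B(f)=\operatorname{Var}(f(X)-f(Y))$ for all $f\in\mathcal L$. For $z\in\mathbb F$, put

$$\varphi(z)=\max\{z(f):\ f\in\mathcal L,\ (\mu-\nu)(f)=W_1(\mu,\nu)\}.$$

**Theorem 2.2.** *Let $M$ be doubling, and assume* (1.1).

1. *The sequence $\sqrt n\,((\mu_n-\nu_n)-(\mu-\nu))$ converges in distribution in $\mathbb F$ if and only if $Q$ is pregaussian. In that case,*
$$\sqrt n\,\big(W_1(\mu_n,\nu_n)-W_1(\mu,\nu)\big)\xrightarrow[n\to\infty]{\mathcal L}\varphi(B).$$

2. *If $M=\mathbb R^D$, then $Q$ is pregaussian if and only if $\gamma(Q)<\infty$.*

3. *Let $M=\mathbb R^D$ and $\mu=\nu$. If $\gamma(Q)<\infty$, then $\sqrt n\,W_1(\mu_n,\nu_n)$ converges in distribution to $\|B\|$. If $\gamma(Q)=\infty$, it tends to infinity in probability.*

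**Remark 2.3.** On the line, Theorem 2.2 gives back Proposition 2.1 of [4]. In $\mathbb R^D$, condition (1.1) is itself necessary for the CLT in $\mathbb F$, as one sees by taking $f$ linear. When $\mu\neq\nu$, we do not claim that $\gamma(Q)<\infty$ is necessary for the convergence of the real statistic in item 1.

**Proof of Theorem 2.2.** Let $(h_k)_{k\ge0}$ be an orthonormal basis of $\mathbb L_2(Q)$ with $h_0=1$, and let $\mathcal W$ be a Gaussian white noise with intensity $Q$. By (1.1), the Bochner integrals $z_k=\mathbb E(h_k(X_1,Y_1)\Delta_1)$ belong to $\mathbb F$. Consider the series

$$G=\sum_{k\ge0}\mathcal W(h_k)\,z_k. \tag{2.15}$$

Evaluated at Lipschitz functions, it is a version of $G_Q$. By the Itô–Nisio theorem, $Q$ is pregaussian if and only if (2.15) converges almost surely in $\mathbb F$. In that case $B$ is the sum over $k\ge1$, and $\gamma(Q)=\mathbb E\|G\|<\infty$.

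*Item 1.* Necessity is clear. Suppose that $Q$ is pregaussian.

Let $Q'$ be the restriction of $Q$ to the complement of $M_0\times M_0$, where $M_0$ is a ball. The conditional expectation of $G$ given the white noise on this complement is a version of $G_{Q'}$. By reverse martingale convergence, $\gamma(Q')\to0$ as $M_0$ increases to $M$.

For $\eta>0$, consider the metric $d_\eta=\min(d,\sqrt{\eta d})$. It is doubling with constant $\lambda^2$. Let $\|\cdot\|_\eta$ be the associated Kantorovich norm. We have $\|z\|_\eta\le\|z\|$, and $\|z\|_\eta\to0$ as $\eta\to0$ when $z$ is finitely supported. By density this holds for all $z\in\mathbb F$. Hence $\mathbb E\|G\|_\eta\to0$.

Let $U$ be a finite $\eta$-net of $M_0$. For $f\in\mathcal L$, the function $f-K^Uf$ is $C$-Lipschitz, and is bounded by $8\eta$ on $M_0$. It is therefore $C$-Lipschitz on $M_0$ for $d_\eta$. Consequently,

$$\|z-K^Uz\|\le C\|z\|_\eta\qquad\text{for $z$ supported in $M_0$}.$$

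Put $R_i=\Delta_i-\mathbf 1_{\{X_i,Y_i\in M_0\}}K^U\Delta_i$. We symmetrize, and apply Theorem 2.1 in $(M,d)$ to the pairs outside $M_0\times M_0$ and in $(M,d_\eta)$ to the others. This gives

$$\sup_{n\ge1}\frac1{\sqrt n}\,\mathbb E\Big\|\sum_{i=1}^n(R_i-\mathbb ER_i)\Big\|\le C\big(\gamma(Q')+\mathbb E\|G\|_\eta\big).$$

The right side can be made arbitrarily small, and $\Delta_i-R_i$ is bounded and finite-dimensional. The CLT in $\mathbb F$ follows; see [16, Section 10.1].

Finally, put $z_0=\mu-\nu$. The directional derivative of a norm is the maximum over the norming functionals, so

$$t^{-1}\big(\|z_0+tz\|-\|z_0\|\big)\longrightarrow\varphi(z)\qquad(t\downarrow0). \tag{2.16}$$

The left side is 1-Lipschitz in $z$, so the convergence is uniform on compact sets. Together with tightness, this gives the limit law of $W_1(\mu_n,\nu_n)$.

*Item 2.* If $\gamma(Q)<\infty$, the partial sums of (2.15) have expected norm at most $\gamma(Q)$. For $M=\mathbb R^D$, the space $\mathbb F$ contains no copy of the sequence space $c_0$ (Cúth, Doucha and Wojtaszczyk [5]). By the Hoffmann-Jørgensen–Kwapień theorem [16, Section 9.3], a series of independent symmetric variables in such a space converges almost surely when its partial sums are bounded in $\mathbb L_1$. Hence $Q$ is pregaussian. The converse was noted above.

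*Item 3.* When $\mu=\nu$, we have $\varphi=\|\cdot\|$, so the first assertion follows from items 1 and 2.

Suppose that $\gamma(Q)=\infty$. There is then a sequence $(f_j)$ in $\mathcal L$ with $\mathbb E\sup_j|G_Q(f_j)|=\infty$. By the Gaussian zero–one law and Fernique's theorem, this supremum is almost surely infinite. For all $t$ and $k$, the finite-dimensional CLT gives

$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,W_1(\mu_n,\nu_n)>t\big)\ge\mathbb P\Big(\max_{j\le k}|G_Q(f_j)|>t\Big).$$

Let $k\to\infty$. ∎

### 2.3 The compact law of the iterated logarithm

**Proposition 2.1.** *Let $M$ be doubling, assume* (1.1), *and let $Q$ be pregaussian. Let $\mathcal K$ be the unit ball of the reproducing kernel Hilbert space of $B$. Then, almost surely, the sequence*

$$\sqrt{\frac n{2\log\log n}}\;\big(W_1(\mu_n,\nu_n)-W_1(\mu,\nu)\big)$$

*is relatively compact, and its set of limit points is $\varphi(\mathcal K)$.*

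**Proof of Proposition 2.1.** A random variable in a separable Banach space that satisfies the CLT and has a square integrable norm satisfies the compact LIL, with limit set $\mathcal K$ [16, Chapter 8 and Theorem 10.12]. This applies to $\Delta_1-\mathbb E\Delta_1$, by Theorem 2.2 and (1.1). It remains to use the uniformity of (2.16) on compact sets. ∎

## 3 Dependent pairs

Let $Z_i=(X_i,Y_i)$ be stationary. Let $\beta(k)$ be the coefficient of absolute regularity between $\sigma(Z_i,i\le0)$ and $\sigma(Z_i,i\ge k)$. Define

$$\gamma^*(u)=\sup\{\gamma(Q'):\ 0\le Q'\le Q,\ Q'(M\times M)\le u\}.$$

**Proposition 3.1.** *Let $M$ be doubling, assume* (1.1), *and let $Q$ be pregaussian. Suppose that*

$$\sum_{k\ge1}\frac{\gamma^*(\beta(k))}{\sqrt k}<\infty. \tag{3.1}$$

*Then $\sqrt n\,((\mu_n-\nu_n)-(\mu-\nu))$ converges in distribution in $\mathbb F$ to a centered Gaussian variable $\widetilde B$ with*

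$$\operatorname{Var}\widetilde B(f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\Delta_0(f),\Delta_k(f)).$$

*Moreover, $\sqrt n\,(W_1(\mu_n,\nu_n)-W_1(\mu,\nu))$ converges in distribution to $\varphi(\widetilde B)$.*

**Remark 3.1.** On the line,

$$\gamma^*(u)\le\int_{\mathbb R}\sqrt{u\wedge\mathbb P(\mathbf 1_{X\le t}\ne\mathbf 1_{Y\le t})}\,dt.$$

Thus (3.1) is a multidimensional counterpart of condition (3.8) in [4]. Proposition 3.1 does not contain the one-dimensional CLT of [4] for dependent sequences, which uses weaker coefficients and a weaker summability condition.

**Proof of Proposition 3.1.** Put $a_k=\gamma^*(\beta(k))$. We use Goldstein's maximal coupling [11], whose use for empirical processes is due to Rio (see [19]). On an enlarged probability space, there is a copy $(Z_k^*)_{k\ge1}$ of $(Z_k)_{k\ge1}$, independent of $(Z_i)_{i\le0}$, such that $\mathbb P(Z_k\ne Z_k^*)\le\beta(k)$ for all $k\ge1$.

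Fix $q=2^b\le n$, and choose $r$ with $n\le2^r<2n$. Put $Z^{(r)}=(Z_1,\dots,Z_{2^r})$. For $j=r-1,\dots,b$, we construct a sequence $Z^{(j)}$ made of i.i.d. blocks of length $2^j$, each distributed as $(Z_1,\dots,Z_{2^j})$. To do so, apply the coupling independently in each block of $Z^{(j+1)}$, replacing the second half of the block by a copy independent of the first half.

Fix $j$ and a position $k\le2^j$ in the second half. The resulting changes in the variables $\Delta_i$, $i\le n$, are i.i.d. and centered, and there are at most $n2^{-j}$ of them. Each is a difference of two terms of the form $(\delta_x-\delta_y)\mathbf 1_E$, where $(x,y)$ has law $Q$ and $\mathbb P(E)\le\beta(k)$. By symmetrization and Theorem 2.1, their sum has expected norm at most $C\sqrt{n2^{-j}}\,a_k$.

Sum over $j$ and $k$. The sums of the first $n$ variables $\Delta_i$ computed from $Z^{(r)}$ and from $Z^{(b)}$ differ in expected norm by at most $\sqrt n\,\epsilon_q$, where

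$$\epsilon_q=C\sum_{k\ge1}\frac{a_k}{\sqrt{k\vee q}}.$$

By (3.1) and dominated convergence, $\epsilon_q\to0$ as $q\to\infty$.

The centered sum over a block of $Z^{(b)}$ is a sum of $q$ variables, each of which satisfies the i.i.d. CLT by Theorem 2.2. Hence it satisfies the CLT too. The last incomplete block is negligible, so the centered and normalized sum for $Z^{(b)}$ converges in distribution to a Gaussian variable $B_q$.

The bounded Lipschitz distance between the law of $\sqrt n\,((\mu_n-\nu_n)-(\mu-\nu))$ and that of $B_q$ thus has upper limit at most $\epsilon_q$. This distance is complete. Both sequences of laws therefore converge to a common limit, which is centered Gaussian.

It remains to identify the variance. For $f\in\mathcal L$,

$$\int(f(x)-f(y))^2\,dQ'\le\frac\pi2\,\gamma(Q')^2.$$

The coupling and the Cauchy–Schwarz inequality then give $|\operatorname{Cov}(\Delta_0(f),\Delta_k(f))|\le\pi a_k^2$ for $k\ge1$. Since $(a_k)$ is nonincreasing, (3.1) implies that $\sqrt k\,a_k$ is bounded, and hence that $\sum_ka_k^2<\infty$. Therefore

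$$\operatorname{Var}B_q(f)=\frac1q\operatorname{Var}\sum_{i=1}^q\Delta_i(f)$$

converges to the stated series. The last assertion follows from (2.16). ∎

## References

[1] F. Bach (2010), Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4**, 384–414.

[2] E. del Barrio, E. Giné and C. Matrán (1999), Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27**, 1009–1071.

[3] E. del Barrio, A. González-Sanz, J.-M. Loubes and D. Rodríguez-Vítores (2025), Distributional limit theory for optimal transport. arXiv:2505.19104.

[4] P. Berthet, J. Dedecker and F. Merlevède (2020), Central limit theorem and almost sure results for bivariate empirical $W_1$ distances. hal-02881842v1.

[5] M. Cúth, M. Doucha and P. Wojtaszczyk (2016), On the structure of Lipschitz-free spaces. *Proc. Amer. Math. Soc.* **144**, 3833–3846.

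[6] G. Das, G. Narasimhan and J. Salowe (1995), A new way to weigh malnourished Euclidean graphs. *Proc. 6th ACM-SIAM Symposium on Discrete Algorithms*, 215–222.

[7] J. Dedecker and F. Merlevède (2023), Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.

[8] E. Giné and J. Zinn (1984), Some limit theorems for empirical processes. *Ann. Probab.* **12**, 929–989.

[9] E. Giné and J. Zinn (1986), Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14**, 1329–1338.

[10] M. X. Goemans and D. P. Williamson (1995), A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24**, 296–317.

[11] S. Goldstein (1979), Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46**, 193–204.

[12] L.-A. Gottlieb (2015), A light metric spanner. *Proc. 56th IEEE Symposium on Foundations of Computer Science*, 759–772.

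[13] A. Gupta, A. Kumar, M. Pál and T. Roughgarden (2007), Approximation via cost sharing: simpler and better approximation algorithms for network design. *J. ACM* **54**, article 11.

[14] S. Hundrieser, M. Klatt, T. Staudt and A. Munk (2022), A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.

[15] N. C. Jain (1977), Central limit theorem and related questions in Banach space. *Proc. Sympos. Pure Math.* **31**, 55–65.

[16] M. Ledoux and M. Talagrand (1991), *Probability in Banach Spaces.* Springer, Berlin.

[17] J. R. Lee and A. Naor (2005), Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160**, 59–95.

[18] A. Naor and G. Schechtman (2007), Planar earthmover is not in $L_1$. *SIAM J. Comput.* **37**, 804–826.

[19] E. Rio (2017), *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[20] C. Tameling, M. Sommerfeld and A. Munk (2017), Empirical optimal transport on countable metric spaces: distributional limits and statistical applications. arXiv:1707.00973.
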